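\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[english]{babel}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1}\quad}{\ \rule{0.5em}{0.5em}\par\medskip}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\E{{\bf E}}
\def\Var{{\rm Var}}
\def\kl{{\rm kl}}
\def\eps{\varepsilon}
\def\one{{\bf 1}}
\def\ndi{n^{\rm d}_{\rm iid}}
\def\nri{n^{\rm r}_{\rm iid}}
\def\ndd{n^{\rm d}_{\rm dep}}
\def\nrd{n^{\rm r}_{\rm dep}}

\title{Minimax sample numbers for testing the mean\\ of a positive random variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonnegative observations are used to test sequentially that their mean is at most $\mu$,
against the alternative that it equals $\theta>\mu$ with variance at most $\sigma^2$.
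Hendriks showed that a test supermartingale can guarantee a growth rate $D$,
the Kullback--Leibler divergence of a pair of two-point distributions.
We determine the minimax expected sample number over all tests of level $\alpha$,
up to a number of observations that is bounded uniformly in $\theta$ and in $\alpha\le0.1$.
For iid samples it is $\log(1/\alpha)/D$.
If only conditional means and variances are prescribed, it is larger by
$W=1+\sigma^2/(\theta-\mu)^2$ for deterministic tests,
and by $W-\log(1+WD)/D$ for randomized tests.
\\
At a fixed level and for $\theta$ near $\mu$, the situation met in financial auditing,
these corrections have the order of the main term.
The two-point distribution is then asymptotically least favorable for iid samples,
but not for dependent ones.
\end{abstract}

\emph{Mathematics Subject Classification:} Primary 62L10; Secondary 60G42, 60G50, 62C20, 62G10

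\emph{Keywords:} Sequential test, test supermartingale, minimax, average sample number,
overshoot, ladder height, least favorable distribution, audit sampling.

\section{Introduction}

Our starting point is the work of Hendriks \cite{H} on the null hypothesis $\E(X)\le\mu$
for a random variable $X\ge0$.
He rejects when the test supermartingale $\prod_i(1-c+cX_i/\mu)$ reaches $1/\alpha$
(see also \cite{WR}).
His Theorem 8 concerns alternatives with mean $\theta$ and variance at most $\sigma^2$.
It says that the expected logarithm of a factor is smallest for a certain two-point distribution,
and that for the best $c$ this smallest value is a Kullback--Leibler divergence $D$.
The worst expected sample number is therefore asymptotic to $\log(1/\alpha)/D$ as $\alpha\downarrow0$.
At a fixed level the growth rate does not settle the matter, because of the overshoot over the threshold.
Lorden's inequality \cite{L}, which is used in \cite{H}, gives $(\log(1/\alpha)+2+o(1))/D$
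as $\theta\downarrow\mu$ even for the two-point distribution.
This leaves the leading constant undetermined.

Later work has made the limit $\alpha\downarrow0$ precise in great generality.
First order optimal expected sample numbers are obtained by
Waudby-Smith, Sandoval and Jordan \cite{WSJ}, Agrawal, Ram and Ramdas \cite{ARR},
and Degenne and Serr\'e \cite{DS}, and a central limit theorem by Deep and Agrawal \cite{DA}.
For bounded variables, Orabona \cite{O} gives a first order formula that is uniform in the alternative.
The papers \cite{ARR,O} also treat the cost of adapting to an unknown small gap;
in our problem $\theta$ and $\sigma$ are given.
Fellouris and Tartakovsky \cite{FT} prove higher order minimax results as $\alpha\downarrow0$
for a simple null and parametric alternatives separated from it.
For a known distribution, the time needed to reach a goal goes back to Breiman \cite{B}.
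Fischer and Ramdas \cite{FR} improve test supermartingales by avoiding overshoot,
and Clerico et al.\ \cite{CWAR} optimize bets for a reward depending on the rejection time.
Worst case growth over a set of distributions is studied by Sun and Boyd \cite{SB}.

What we add is the minimax expected sample number for the class of alternatives of \cite{H},
over all tests, with an error of a bounded number of observations (Theorem \ref{main}).
The bound is uniform in $\alpha$ and $\theta$, while the sample number has order
$\log(1/\alpha)/(\theta-\mu)^2$.
We do this both for iid samples and for dependent observations, and the answers differ.
To our knowledge even their leading terms at a fixed level (Corollary \ref{local}) were not known.

\medskip\noindent
\textbf{Example:}
An auditor draws at time $k$ an item $i$ of a financial report with probability $p_k(i)>0$
and determines its audited value $a(i)\ge0$.
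Given the past, $X_k=a(i)/p_k(i)$ has the total audited value as its mean.
If $p_k$ is fixed, the $X_k$ are iid.
If the auditor adapts $p_k$ to earlier findings, the conditional mean stays the same
but the rest of the conditional distribution may change.
Test supermartingales are valid in both cases.

\medskip
We call a random variable \emph{positive} if it is nonnegative almost surely.
We write $\kl(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$ and $x^+=\max(x,0)$.

Section \ref{tests} contains the definitions and the results.
For dependent observations, the upper bounds are proved in Section \ref{upper}
and the lower bounds in Section \ref{lower}.
Section \ref{iid} treats iid samples, and Section \ref{audit} gives a numerical example.

\section{Tests and their sample numbers}\label{tests}

We observe positive random variables $X_1,X_2,\ldots$ and put $\mathcal F_k=\sigma(X_1,\ldots,X_k)$.
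A \emph{deterministic test} is a stopping time $N\le\infty$ on the space of sequences
$[0,\infty)^{\mathbb N}$, at which $H_0$ is rejected.
A \emph{randomized test} may also use random numbers that are independent of the observations.
A test has level $\alpha\in(0,1)$ if $\P\{N<\infty\}\le\alpha$ for every law satisfying $H_0$.

Let $0<\mu<\theta$ and $\sigma>0$.
In the \emph{dependent model} the hypotheses are that for all $k$, almost surely,
\begin{align*}
H_0:&\quad \E(X_k\mid\mathcal F_{k-1})\le\mu,\\
H_1:&\quad \E(X_k\mid\mathcal F_{k-1})=\theta,\quad \Var(X_k\mid\mathcal F_{k-1})\le\sigma^2.
\end{align*}
In the \emph{iid model} both hypotheses require in addition that the $X_k$ are iid.
The \emph{minimax sample number} is $\inf_N\sup_{H_1}\E(N)$,
where $N$ ranges over the tests of level $\alpha$.
It is denoted by $\ndi$, $\nri$, $\ndd$ or $\nrd$,
according to the model and to whether the tests are deterministic or randomized.

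Put
$$
\tau=\theta+\frac{\sigma^2}\theta,\qquad
c=\frac{\theta-\mu}{\tau-\mu},\qquad
D=\kl\Big(\frac\theta\tau,\frac\mu\tau\Big),\qquad
W=1+\frac{\sigma^2}{(\theta-\mu)^2},
$$
and $L=\log(1/\alpha)$. The test of \cite{H} is
$$
N_\alpha=\inf\{n\mid M_n\ge1/\alpha\},\qquad
M_n=Y_1\cdots Y_n,\qquad Y_k=1-c+cX_k/\mu.
$$
It has level $\alpha$ in both models by Ville's inequality \cite[Lemma 1]{H}:
a positive supermartingale started at $m$ reaches $\lambda$ with probability at most $m/\lambda$.
We also need Wald's lower bound \cite{W} in the following form.

\begin{lemma}\label{wald}
Let $T$ be a possibly randomized stopping time of a process $B_1,B_2,\ldots$ with finitely many values.
Let $\P,\Q$ be two laws such that on $\{T\ge k\}$ the conditional laws of $B_k$ given the past
satisfy ${\rm KL}(\Q\,\|\,\P)\le d$, where $d>0$.
If $\P\{T<\infty\}\le\alpha$, then $\E_\Q(T)\ge L/d$.
\end{lemma}

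\begin{proof}
We may assume $\E_\Q(T)<\infty$.
The chain rule and the data processing inequality give
$\kl(\Q\{T\le n\},\P\{T\le n\})\le d\,\E_\Q(T\wedge n)$.
Let $n\to\infty$ and use the lower semicontinuity of $\kl$.
\end{proof}

Applied to the iid laws on $\{0,\tau\}$ with means $\mu$ and $\theta$,
the lemma shows that all four minimax sample numbers are at least $L/D$.
Our first result is explicit and holds for all values of the parameters.

\begin{theorem}\label{explicit}
With the supremum taken in the dependent model,
$$
\frac LD+\frac{\sigma^2}{(\theta-\mu)^2}-\frac{\sigma^2}{\theta^2}
\le\ndd\le\sup_{H_1}\E(N_\alpha)\le\frac{L+\log(\theta/\mu)+\frac12}D.
$$
\end{theorem}

\begin{theorem}[Minimax sample numbers]\label{main}
There is a constant $K$, depending only on $\sigma/\mu$,
such that the following holds for all $\theta>\mu$.
\begin{itemize}
\item[(a)] If $\alpha\le1/10$, then
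$$
\frac LD\le\nri\le\ndi\le\frac LD+K.
$$
Moreover $\E(N_\alpha)\le L/D+K\theta/(\theta-\mu)$ for every iid law satisfying $H_1$.
\item[(b)] For every $\alpha$,
$$
\Big|\ndd-\Big(\frac LD+W\Big)\Big|\le K,
$$
and $\E(N_\alpha)\le L/D+W+K$ for every law satisfying $H_1$ in the dependent model.
\item[(c)] If $\alpha\le1/2$, then
$$
\Big|\nrd-\Big(\frac{L-\log(1+WD)}D+W\Big)\Big|\le K.
$$
\end{itemize}
\end{theorem}

As $\theta\downarrow\mu$ we have $WD\to\frac12$, see (\ref{expansion}). This gives:

\begin{corollary}\label{local}
Fix $\mu$, $\sigma$ and $\alpha\le1/10$, and let $\theta\downarrow\mu$.
After multiplication by $(\theta-\mu)^2/(2\sigma^2)$,
the minimax sample numbers have the following limits.
\begin{center}
\begin{tabular}{l|cc}
&deterministic tests&randomized tests\\\hline
iid model&$L$&$L$\\
dependent model&$L+\frac12$&$L+\frac12-\log\frac32$
\end{tabular}
\end{center}
\end{corollary}

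\begin{remark}
Power one against all iid alternatives with finite mean greater than $\mu$
costs at most one more observation in these upper bounds.
Run the test in question at level $\alpha e^{-D}$,
run the consistent integrated test of \cite[Theorem 5]{H} at level $\alpha(1-e^{-D})$,
and reject as soon as either does.
\end{remark}

\subsubsection*{Notation for the proofs}
By scaling we assume $\mu=1$ until Section \ref{audit}. Put
$$
\eps=\theta-1,\quad\delta=\log\theta,\quad J=-\log(1-c),\quad\beta=\theta-c,\quad w=WD.
$$
Then $1-c+c\tau=\theta$ and $\sigma^2+\eps^2=\eps\beta/c$, so that $W=\beta/(c\eps)$.
The letter $X$ stands for any positive random variable with mean $\theta$ and variance at most $\sigma^2$.
With $Y=1-c+cX$ and $V=Y-1$ we have
\begin{equation}\label{moments}
V\ge-c,\qquad\E(V)=c\eps,\qquad\E(V^2)\le c\eps\beta.
\end{equation}
Finally, with $\varphi(y)=y\log y-y+1$,
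\begin{equation}\label{Dphi}
D=\varphi(\theta)/\tau+(1-1/\tau)\,\varphi(1-c).
\end{equation}

\section{Behavior of $\{M_k\}_k$ for dependent observations}\label{upper}

The function
$$
\kappa(v)=\frac{v-\log(1+v)}{v^2}=\int_0^1\frac{u\,du}{1+uv}\qquad(v>-1)
$$
is smooth and decreasing, with $\kappa(0)=\frac12$.
Let $\kappa_0=\kappa((1-c)/\theta-1)\ge\frac12$.
For $y\ge1-c$ and $v=y/\theta-1$ define
$$
h(y)=\delta+v-\kappa_0v^2,\qquad g(y)=\log y-h(y)=(\kappa_0-\kappa(v))v^2\ge0.
$$
The minorant $h$ is the interpolating parabola of \cite[Lemma 7]{H}.
We shall exploit the fact that, unlike the logarithm, it is bounded above.

\begin{lemma}\label{parabola}
We have $h\le\delta+1/(4\kappa_0)\le\delta+\frac12$ and
$$
\E(h(Y))=D+\kappa_0c^2\theta^{-2}(\sigma^2-\Var(X))\ge D.
$$
For $y\ge\theta$ we have $g(y)\ge\frac13(\log y-\delta)^3$ and $g(y)\ge\frac13v^3/(1+v)$.
\end{lemma}

\begin{proof}
The first bound is the maximum of the parabola.
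If $X$ takes only the values $0$ and $\tau$, then $\Var(X)=\sigma^2$ and $g(Y)=0$,
so that $\E(h(Y))=\E(\log Y)=D$.
For general $X$ only the variance term changes.
For $v\ge0$ we have $g(y)\ge(\frac12-\kappa(v))v^2=\int_0^vu^2(1+u)^{-1}du$.
Now use $u\ge\log(1+u)$, respectively $1+u\le1+v$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{explicit}]
Let $T=N_\alpha\wedge n$ with $n\ge1$.
By Lemma \ref{parabola} and optional stopping,
$$
D\,\E(T)\le\E\Big(\sum_{k\le T}h(Y_k)\Big)\le\E(\log M_{T-1})+\max h\le L+\max h.
$$
Letting $n\to\infty$ we obtain
\begin{equation}\label{sharper}
\E(N_\alpha)\le\big(L+\delta+1/(4\kappa_0)\big)/D,
\end{equation}
which is slightly more than was claimed.
\end{proof}

\subsubsection*{Reduction to a small gap}
For fixed $\sigma$, the quantities $(\delta+\frac12)/D$ and $W$ are continuous in $\theta>1$
and tend to $1$ as $\theta\to\infty$.
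They are therefore bounded on $\eps\ge\eps_0$, for any $\eps_0>0$.
Also $0\le\log(1+w)/D\le W$.
In that range Theorem \ref{main} follows from Lemma \ref{wald} and (\ref{sharper}).

So in proving Theorem \ref{main} we may take $\eps$ small, depending on $\sigma$ only.
\emph{All constants implied by $O(\cdot)$ depend on $\sigma$ only.}
We have $c=\eps/\sigma^2+O(\eps^2)$.
Inserting $\varphi(1+v)=v^2/2-v^3/6+O(v^4)$ and $\eps=c(\tau-1)$ in (\ref{Dphi}) gives
\begin{equation}\label{expansion}
D=c\eps\Big(\frac12-\frac{\eps-c}6+O(\eps^2)\Big),\qquad
w=\frac12+\frac{\eps-c}3+O(\eps^2).
\end{equation}

\subsubsection*{A potential function}
The bound (\ref{sharper}) exceeds $L/D+W$ by $O(1/\eps)$.
We remove this excess by bending the logarithm slightly near the threshold.

\begin{lemma}\label{potential}
For small $\eps$ there is a function $U:(0,\infty)\to\mathbb R$, not depending on $X$, such that
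\begin{itemize}
\item[(i)] $0<U(r)\le w+\log(1/r)+O(\eps^2)$ for $r\le1$;
\item[(ii)] $\E(U(rY)^+)\le U(r)-D$ for $r\le1$;
\item[(iii)] $U(r)\ge U(1)\,(1-(r-1)/w)$ for $1\le r\le1+w$.
\end{itemize}
\end{lemma}

\begin{proof}
We choose positive constants $C_0,C_1,C_2$ in this order, and then take $\eps$ small.
Let $C_0$ be such that $w\ge\frac12-(C_0-2)\eps$. Put $r_0=1-C_0\eps-c$ and
$$
\chi(r)=C_1\eps\,((r-r_0)^+)^2,\qquad U(r)=w+C_2\eps^2-\log r-\chi(r).
$$
For $r\le1$ we have $\chi(r)=O(\eps^3)$ and $0\le d:=r\chi'(r)=O(\eps^2)$,
with constants that do not involve $C_2$. This gives (i).

The function $U$ is convex on $[1,2]$, and $w<1$.
For large $C_2$ we have $U(1)\ge w(1+\chi'(1))=w|U'(1)|$.
The tangent at $1$ then gives (iii).

For (ii) it suffices to find a random variable $q\ge0$ with $q\ge U(rY)$ and $\E(q)\le U(r)-D$.

\emph{Case $r\le1-C_0\eps$.}
Take $q=U(r)-h(Y)-dV$.
Then $q\ge U(rY)$ because $h\le\log$ and $\chi$ is convex,
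and $\E(q)\le U(r)-D$ by Lemma \ref{parabola}.
With $v=Y/\theta-1$,
$$
h(Y)+dV=\delta+d\eps+(1+d\theta)v-\kappa_0v^2\le\tfrac12+\eps+O(\eps^2).
$$
Since $U(r)\ge\frac12+2\eps-O(\eps^3)$, it follows that $q\ge0$.

\emph{Case $1-C_0\eps<r\le1$.}
Now both $r$ and $rY$ are at least $r_0$, so
$$
U(rY)=U(r)-(1+d)V+(\kappa(V)-C_1\eps r^2)V^2.
$$
Let $B=(\beta-w)/\beta^2=\frac12+O(\eps)$ and take $q=U(r)-(1+d)V+BV^2$.
As $\kappa(V)\le\kappa(-c)=\frac12+O(\eps)$, we have $q\ge U(rY)$ for large $C_1$.
By (\ref{moments}),
$$
\E(q)\le U(r)-c\eps(1-B\beta)=U(r)-c\eps w/\beta=U(r)-D.
$$
Finally $q\ge0$ if $U(r)\ge(1+d)^2/(4B)$.
This holds for large $C_2$, because
$1/(4B)=w+(\beta-2w)^2/(4(\beta-w))=w+O(\eps^2)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{main}(b) and (c)]
Under $H_1$, the process $U(\alpha M_{n\wedge N_\alpha})^++D(n\wedge N_\alpha)$
is a supermartingale by (ii).
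Hence $D\,\E(N_\alpha)\le U(\alpha)\le L+w+O(\eps^2)$.
Since $D$ has exact order $\eps^2$, this is the bound in (b).

For (c) use the following test $N$.
Start with capital $r=(1+w)\alpha\le1$, and multiply it by $Y_k$ at time $k$.
Whenever the result $r'$ exceeds $1$, hold a lottery.
With probability $\min(1,(r'-1)/w)$ set the capital to $1+w$ and reject.
Otherwise set it to $1$ and continue.

The expected capital after a lottery is at most $r'$.
So the capital is a positive supermartingale under $H_0$, and the level is $\alpha$.
Give the test the potential $U(r)$ while it continues, and $0$ after rejection.
By (iii), the expected potential after a lottery is at most $U(r')^+$.
By (ii), under $H_1$ every observation lowers the potential by at least $D$ in conditional expectation.
Therefore $D\,\E(N)\le U((1+w)\alpha)\le L-\log(1+w)+w+O(\eps^2)$.
\end{proof}

\section{Least favorable alternatives}\label{lower}

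For $1\le x\le\tau$ let $P_x$ be the distribution on $\{0,x\}$ with mean $1$.
Notice that $\theta-cx\ge1-c>0$. Put
$$
a(x)=\frac{\theta(1-c)}{\theta-cx},\qquad
p(x)=\frac{c\,(\theta-a(x))}\theta=\frac{c^2(\tau-x)}{\theta-cx},
$$
and define a measure on three points by
$$
Q_x\{0\}=(1-c)(1-1/x),\qquad Q_x\{x\}=a(x)/x,\qquad Q_x\{\theta/c\}=p(x).
$$

\begin{lemma}\label{three}
$Q_x$ is a probability distribution with mean $\theta$ and variance $\sigma^2$,
and $1-Q_x\{0\}\ge\theta/\tau$.
The function $a$ increases, with $a(\theta)=1$ and $a(\tau)=\theta$.
The function $p$ decreases, with $p(1)=1/W$ and $p(\tau)=0$.
\end{lemma}

\begin{proof}
Write $a=a(x)$ and use $a(\theta-cx)=\theta(1-c)$.
The total mass is $1+(a(\theta-cx)/\theta-(1-c))/x=1$.
The mean is $a+(\theta-a)$.
The second moment is $ax+(\theta-a)\theta/c=(\theta^2-\theta(1-c))/c=\theta\tau$.
The other claims follow by substitution.
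\end{proof}

Thus $Q_\tau$ is the two-point distribution of \cite{H}.
At the other end, $Q_1$ is the extremal distribution of Cantelli's inequality.
A sample from $Q_1$ repeats the value $1$ until $\theta/c$ appears, at a time with mean $W$.
The intermediate $Q_x$ let us bring a test to the verge of rejection and then make it wait.

\subsubsection*{Deterministic tests}

\begin{proof}[Proof of the lower bounds in Theorems \ref{explicit} and \ref{main}(b)]
Here $\eps>0$ is arbitrary.
Let $N$ be a deterministic test of level $\alpha$ in the dependent model, and let $\eta>0$.
Call a finite string $s$ of observations \emph{safe} if the test has not stopped on $s$,
nor on any extension of $s$ by zeros and ones.
A nonrandom sequence of zeros and ones satisfies $H_0$, and $\alpha<1$.
So the empty string is safe.
If $s$ is safe, so are its extensions $s0$ and $s1$.

We define laws $\P$ and $\Q$ by induction.
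During a first phase the current string $s$ is safe, and there are two cases.
\begin{itemize}
\item If $s\tau$ is safe, draw the next observation from $P_\tau$ under $\P$
and from $Q_\tau$ under $\Q$. The phase continues.
\item If $s\tau$ is not safe, bisection of $[1,\tau]$ yields $x<x'\le e^\eta x$ in $[1,\tau]$
such that $sx$ is safe and $sx'$ is not.
Draw from $P_{x'}$ under $\P$ and from $Q_x$ under $\Q$.
The phase continues if the outcome is $0$ and ends otherwise.
\end{itemize}
Let $T$ be the time at which the phase ends.
After $T$, under $\P$, continue with a sequence of zeros and ones on which the test stops.
Under $\Q$, continue with an iid sample from $Q_1$.
Only countably many strings occur, so no question of measurability arises.
The law $\P$ satisfies $H_0$, and $\Q$ satisfies $H_1$.

We have $\P\{T<\infty\}\le\P\{N<\infty\}\le\alpha$.
During the first phase the string is the same function of the indicators $B_k=\one\{X_k>0\}$
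under both laws, and $T$ is a stopping time of these indicators.
Their conditional divergence is $D$ in the first case.
In the second case, with $u=1-1/x$ and $u'=1-1/x'$, it is
$$
\kl((1-c)u,u')\le\kl((1-c)u,u)+\log(x'/x)\le D+\eta.
$$
The last step holds because $u\mapsto\kl((1-c)u,u)$ is convex, nonnegative and zero at $0$,
hence nondecreasing, and equals $D$ at $u=1-1/\tau$.
By Lemma \ref{wald}, $\E_\Q(T)\ge L/(D+\eta)$.

Under $\Q$ we have $N\ge T$, so we may assume that $T<\infty$ almost surely.
Given the string at which the phase ends, the probability that $X_T=\theta/c$ is
$p(x)/(1-Q_x\{0\})\le\tau/(\theta W)$.
Otherwise the string at time $T$ is safe, and the test cannot stop before $\theta/c$ appears.
Hence
$$
\E_\Q(N)\ge\frac L{D+\eta}+W-\frac\tau\theta
=\frac L{D+\eta}+\frac{\sigma^2}{\eps^2}-\frac{\sigma^2}{\theta^2}.
$$
Let $\eta\downarrow0$. For Theorem \ref{main}(b), note that $\tau/\theta\le1+\sigma^2$.
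\end{proof}

\subsubsection*{Randomized tests}
In this case a single pair of laws works against all tests.

\medskip
\begin{proof}[Proof of the lower bound in Theorem \ref{main}(c)]
We use a state $z\ge0$, starting at $z_0=L-\log(1+w)\ge0$, and an absorbing state $\dagger$.
In state $z$, choose $x\in[\theta,\tau]$ with $a=a(x)=\min(e^z,\theta)$.
Draw the next observation from $P_x$ under $\P$ and from $Q_x$ under $\Q$.
The outcomes $0$, $x$, $\theta/c$ lead to the states $z+J$, $z-\log a$, $\dagger$.
In state $\dagger$, which is not reached under $\P$, draw from $Q_\tau$.

Then $\P$ satisfies $H_0$ and $\Q$ satisfies $H_1$.
On $\mathcal F_n$ the density of $\P$ with respect to $\Q$ is $e^{z_n-z_0}$,
read as $0$ if $z_n=\dagger$.
For a randomized test $N$ of level $\alpha$ with $\E_\Q(N)<\infty$ this gives
\begin{equation}\label{budget}
\E_\Q\big((1+w)e^{z_N};\,z_N\ne\dagger\big)=(1+w)e^{z_0}\,\P\{N<\infty\}\le1.
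\end{equation}

Define $G(\dagger)=0$ and $G(z)=1+w+z-\eta_1-\eta_2\one\{z>0\}$.
We claim that there are nonnegative $\eta_1=O(\eps^2)$ and $\eta_2=O(\eps^3)$
such that $G(z_n)+Dn$ is a $\Q$-submartingale.

If $z\ge\delta$, then $x=\tau$.
The state decreases by $D$ on average and the indicator cannot increase, as required.
Now let $0\le z<\delta$, and write $p=p(x)$.
The outcome $x$ leads to state $0$, so the expected increment of $G(z_n)+Dn$ is
\begin{equation}\label{increment}
-\Delta(z)+\eta_1p+\eta_2\big(\one\{z>0\}-Q_x\{0\}\big),
\end{equation}
where
\begin{align*}
\Delta(z)&=Q_x\{x\}\log a+Q_x\{0\}\log(1-c)+p\,(1+w+z)-D\\
&=\varphi(a)/x+(1-1/x)\,\varphi(1-c)+p\,(w+z)-D.
\end{align*}
We have $a-1=c(x-1)+O(\eps^2)$, $p=c^2(\tau-x)+O(\eps^3)$ and $w+z=\frac12+O(\eps)$. Therefore
$$
\Delta(z)=\frac{c^2}2\Big(\frac{(x-1)^2}x+\frac{x-1}x+(\tau-x)-(\tau-1)\Big)+O(\eps^3)=O(\eps^3).
$$
At $z=0$ we have $x=\theta$, $a=1$ and $p=c\eps/\theta$.
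By (\ref{expansion}) one more order cancels:
\begin{align*}
\Delta(0)&=\frac{c\eps}\theta\Big(\frac c2+w+O(\eps^2)\Big)-D\\
&=c\eps\Big(\Big(\frac12+\frac\eps3+\frac c6\Big)(1-\eps)-\frac12+\frac{\eps-c}6+O(\eps^2)\Big)=O(\eps^4).
\end{align*}
For $z>0$ the coefficient of $\eta_2$ in (\ref{increment}) is at least $\theta/\tau$.
So some $\eta_2=O(\eps^3)$ makes (\ref{increment}) nonnegative for all $0<z<\delta$.
For $z=0$, (\ref{increment}) is at least $-\Delta(0)+\eta_1c\eps/\theta-\eta_2\eps$,
which is nonnegative for some $\eta_1=O(\eps^2)$. This proves the claim.

Since $|G(z_{n\wedge N})|\le O(1)+z_0+JN$, optional stopping applies and gives
$\E_\Q(G(z_N))+D\,\E_\Q(N)\ge G(z_0)$.
Now $G(z)\le(1+w)e^z$, so $\E_\Q(G(z_N))\le1$ by (\ref{budget}).
We conclude that $D\,\E_\Q(N)\ge L-\log(1+w)+w-O(\eps^2)$.
\end{proof}

\section{Behavior of $\{M_k\}_k$ for iid samples}\label{iid}

An iid alternative can also produce an overshoot of order one.
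We show that it then has a larger growth rate, and that for $\alpha\le1/10$ the gain covers the loss.

Let $X_1,X_2,\ldots$ be an iid sample of $X$. Put $\xi=\log Y$, $S_n=\log M_n$ and
$$
\omega=\E(\xi),\qquad\Gamma=\omega/D-1.
$$
By Lemma \ref{parabola} and (\ref{moments}), $D+\E(g(Y))\le\omega\le c\eps$.
For $u>0$ let $R_u$ be the value of $S_n-u$ at the first $n$ with $S_n\ge u$.

\subsubsection*{The overshoot}
Bounds for $\E(R_u)$ in terms of moments are given in \cite{L,C,Lo}.
We need bounds in terms of the relative gain $\Gamma$, with a coefficient below $\log10=2.30258\ldots$

\begin{lemma}\label{overshoot}
Let $t=20(\delta+J)$. For small $\eps$, all $X$ and all $u>0$,
\begin{itemize}
\item[(i)] $\E(R_u)\le2.289\,\Gamma+O(\eps)$;
\item[(ii)] $\E((R_u-t)^+)\le2.29\,\Gamma$.
\end{itemize}
\end{lemma}

We first recall some facts on random walks with positive drift,
see \cite[Ch.~XII]{F} or \cite[Ch.~III and VIII]{A}.
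Let $H$ be the first strictly positive value of $S_n$.
Let $Z$ be distributed as $-\inf_{n\ge0}S_n$ and independent of $\xi$, and put $I=(\xi-Z)^+$.
\begin{itemize}
\item[(F1)] $Z$ is a sum of iid copies of the strict descending ladder height $H_-$,
conditioned to exist, and $0<H_-\le J$.
The number of terms is independent of them and equals $n$ with probability $(1-\varrho)\varrho^n$,
for some $0\le\varrho<1$.
\item[(F2)] $(Z-\xi)^+$ has the law of $Z$. In particular $\E(I)=\omega$.
\item[(F3)] $\E(f(H))/\E(H)=\E(f(I))/\omega$ for measurable $f\ge0$ with $f(0)=0$.
\item[(F4)] $\E(R_u)\le\E(H^2)/\E(H)$.
\end{itemize}
For (F3), recall that by duality the occupation measure of the walk before it becomes positive
is a multiple of the law of $-Z$.
So the law of $H$ is a multiple of that of $I$ on $(0,\infty)$, and (F2) fixes the factor.
Fact (F4) is Lorden's inequality \cite{L} for the renewal process with steps $H$,
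which has the same overshoots as the walk.

\medskip
\begin{proof}[Proof of Lemma \ref{overshoot}(i)]
Let $H^*$ have the size-biased law of $H$, and put $s=\E(H^*)=\E(H^2)/\E(H)$.
For $j=1,2$ let
$$
b_j=\frac{\E(e^{jH}-1)}{j\,\E(H)}=\E\int_0^1e^{jvH^*}dv.
$$
Write $\psi(x)=x/(e^x-1)$.
Jensen's inequality gives $b_2\ge b_1^2$ and $b_1\ge1/\psi(s)\ge1$.

By (F1), $1/\E(e^{-jZ})=1+\Phi_j$ with
$\Phi_j=\frac\varrho{1-\varrho}\E(1-e^{-jH_-})$, read as $0$ if $\varrho=0$.
As $e^{-H_-}\ge1-c$, we have $\Phi_2\ge(2-c)\Phi_1$.
With $A=\E(e^{-Z})\le1$ it follows that
$$
1+\Phi_2\ge(1-c/2)(1+2\Phi_1)=(1-c/2)(2-A)/A.
$$
Take expectations in the identity $e^{j(\xi-Z)}=e^{-j(Z-\xi)^+}+e^{jI}-1$.
By (F2) and (F3) this gives $b_j=(\E(Y^j)-1)/(j\omega(1+\Phi_j))$.
Using (\ref{moments}) we find
$$
b_1=\frac{c\eps A}\omega,\qquad b_2\le b_1\,\frac{2+\beta}{(2-c)(2-A)}.
$$
Together with $b_2\ge b_1^2$ this yields $b_1(2-A)\le\frac32+O(\eps)$.
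In terms of $y=1/b_1$, and by (\ref{expansion}),
\begin{equation}\label{yA}
\tfrac23-O(\eps)\le y\le\psi(s),\qquad A\ge2-\tfrac32y-O(\eps),\qquad1+\Gamma=(2+O(\eps))Ay.
\end{equation}
Consequently
\begin{equation}\label{gain}
\Gamma\ge F(y)-O(\eps),\quad\text{where }F(y)=4y-3y^2-1=(1-y)(3y-1).
\end{equation}

The function $\psi$ is convex and strictly decreasing, with $\psi(0)=1$.
Define $s_0$ by $\psi(s_0)=\frac23$.
Since $e^{0.763}>2.1446>1+\frac32\cdot0.763$, we have $3s_0<2.289$.
On $[0,s_0]$,
$$
(F\circ\psi)''=(4-6\psi)\psi''-6(\psi')^2\le0,
$$
and $F\circ\psi$ has the values $0$ and $\frac13$ at the end points.
So $F(\psi(x))\ge x/(3s_0)$ there.
Also $F$ decreases on $[\frac23,1]$.
If $s\le s_0$, then (\ref{yA}) gives $F(y)\ge F(\psi(s))-O(\eps)$.
If $s>s_0$, it gives $y=\frac23+O(\eps)$ and $s=s_0+O(\eps)$.
In both cases $F(y)\ge s/(3s_0)-O(\eps)$.
Now (i) follows from (\ref{gain}) and (F4).
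\end{proof}

\begin{proof}[Proof of Lemma \ref{overshoot}(ii)]
If $\Gamma\ge0.01$, then (ii) follows from (i) for small $\eps$.
So let $\Gamma<0.01$.
By (\ref{yA}) and (\ref{gain}), $y\ge0.99-O(\eps)$ and hence $A\le0.52$.
Therefore $\E(Z)\ge\Phi_1=1/A-1\ge0.9$.
By Wald's equation, the renewal function of $H_-$ at $z$ is at most $(z+J)/\E(H_-)$.
With (F1) this gives, for $z\ge0$,
$$
\P\{Z\le z\}\le\frac{(1-\varrho)(z+J)}{\E(H_-)}=\frac{\varrho\,(z+J)}{\E(Z)}\le\frac{z+J}{0.9}.
$$
On $\{\xi>t\}$ both $J$ and $\delta$ are at most $\xi/20$.
On this event, by Lemma \ref{parabola},
\begin{align*}
\E(I^2\mid\xi)&=\int_0^\xi2(\xi-z)\,\P\{Z\le z\}\,dz\le\frac{\xi^3/3+J\xi^2}{0.9}\\
&\le\frac{1.15}{0.9\cdot0.95^3}\,\frac{(\xi-\delta)^3}3\le\tfrac32\,g(Y).
\end{align*}
So by (F3),
\begin{equation}\label{tail}
\E(H^*;H^*>t)=\E(I^2;I>t)/\omega\le\tfrac32(\omega-D)/\omega\le\tfrac32\,\Gamma.
\end{equation}

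Let $\nu$ be the renewal measure of $H$, including its atom at $0$.
Restart at the first renewal point in $(u-z,u)$ and apply Wald's equation and (F4).
This gives $\nu((u-z,u))\le\nu([0,z))\le(z+s)/\E(H)$. Hence
\begin{align*}
\E((R_u-t)^+)&=\int_{[0,u)}\E((x+H-u-t)^+)\,\nu(dx)
=\E\int_0^{(H-t)^+}\nu((u-z,u))\,dz\\
&\le\tfrac12\,\E(H^*;H^*>t)+\E(H^*)\,\P\{H^*>t\}\le\tfrac32\,\E(H^*;H^*>t).
\end{align*}
The last step uses that two increasing functions of $H^*$ have nonnegative covariance.
By (\ref{tail}) the result is at most $2.25\,\Gamma$.
\end{proof}

\subsubsection*{Performance of three tests}
The next lemma allows us to draw random numbers from the sample itself whenever they are needed.

\begin{lemma}\label{ties}
For every $C>0$ there is $q_0>0$, depending only on $C$ and $\sigma$, such that for small $\eps$
the inequality $\Gamma\le C\eps$ implies $\P\{X_1\ne X_2\}\ge q_0$.
\end{lemma}

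\begin{proof}
In this proof constants may depend on $C$.
We have $\omega-D=O(\eps^3)$.
By Lemma \ref{parabola}, $\Var(X)\ge\sigma^2-O(\eps)$ and $\E(g(Y))=O(\eps^3)$.
Let $2\tau\le x_1\le1/c$.
On $\{X>x_1\}$, the variable $v=c(X-\tau)/\theta$ satisfies
$v\ge cX/(2\theta)$ and $v/(1+v)\ge cx_1/(4\theta)$.
So $g(Y)\ge c^3x_1X^2/(48\theta^3)$ there, and $\E(X^2;X>x_1)=O(1)/x_1$.
Fix $x_1$, independent of $\eps$, so that this is at most $\sigma^2/4$.
Since $|X_1-X_2|\le\max(X_1,X_2)$,
$$
2\Var(X)=\E((X_1-X_2)^2)\le x_1^2\,\P\{X_1\ne X_2\}+\sigma^2/2.
$$
We may take $q_0=\sigma^2/x_1^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
The lower bound follows from Lemma \ref{wald}.
For the upper bounds we use $L\ge\log10$ and $L/\omega=L/D-L\Gamma/\omega$.

\emph{The test $N_\alpha$.}
Wald's equation gives $\omega\,\E(N_\alpha)=L+\E(R_L)$. By Lemma \ref{overshoot}(i),
\begin{equation}\label{first}
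\E(N_\alpha)\le L/D+O(1/\eps)-\Gamma/(2000\,\omega).
\end{equation}
This proves the claim about $N_\alpha$.

\emph{A randomized test $N'$.}
Start with capital $\alpha$ and multiply it by $Y_k$ at time $k$.
A round ends when the capital $m$ is at least $e^{-t}$.
If $m\ge1$, reject. Otherwise hold a lottery.
With probability $(1-m)/(200t)$ reset the capital to $m_0=1-200t$ and start a new round.
With the remaining probability set it to $1$ and reject.
The lottery is fair, so $N'$ has level $\alpha$.
A reset has probability at most $1/200$, so the expected number of rounds is at most $200/199$.

If round $j$ ends with capital $m_j$, then
$$
S_{N'}=L+\sum_{j\ge1}\big(\log m_j+\one\{\text{reset after round }j\}\log(1/m_0)\big),
$$
the sum being over the rounds that take place.
If $m_j\ge1$, the $j$-th term has the form $(R_u-t)^+$.
If $m_j<1$, its conditional expectation given $m_j$ is at most
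$-(1-m_j)+(1-m_j)(1+200t)\le200t^2$.
By Wald's equation and Lemma \ref{overshoot}(ii),
$$
\omega\,\E(N')\le L+\tfrac{200}{199}(2.29\,\Gamma+200t^2)\le L+2.3016\,\Gamma+O(\eps^2).
$$
Hence
\begin{equation}\label{second}
\E(N')\le L/D+O(1)-\Gamma/(2000\,\omega).
\end{equation}

\emph{A deterministic test $N''$.}
Let $n_0=\lceil\eps^{-1/2}\rceil$.
Read disjoint pairs of observations until one has unequal entries, but read at most $n_0$ pairs.
If no such pair occurs, run $N_\alpha$ on the later observations.
Otherwise run $N'$ on them, and carry out its lotteries with extra observations
that do not enter the capital.
For this we use von Neumann's device \cite{vN}:
the order within the next unequal pair is a fair bit.
Comparing such bits with the binary digits of the reset probability decides a lottery
after two bits on average.

Let $q=\P\{X_1\ne X_2\}$.
Under any iid law, $N'$ is started only if $q>0$, and then it is simulated exactly.
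So $N''$ has level $\alpha$ in the iid model.

Let $\pi=(1-q)^{n_0}$ be the probability of running $N_\alpha$.
The expected number of initial pairs is $(1-\pi)/q\le\min(n_0,1/q)$, read as $n_0$ if $q=0$.
Each lottery costs at most $4/q$ observations on average. Therefore
$$
\E(N'')\le\pi\,\E(N_\alpha)+(1-\pi)\,\E(N')+7\min(n_0,1/q).
$$
By (\ref{first}), (\ref{second}) and $\omega=O(\eps^2)$, there is $C$ depending only on $\sigma$
such that $\Gamma\ge C\eps$ makes both $\E(N_\alpha)$ and $\E(N')$ at most $L/D-1/\eps$.
In that case $\E(N'')\le L/D$ for small $\eps$.
If $\Gamma<C\eps$, then $q\ge q_0$ by Lemma \ref{ties}, and so $\pi=O(\eps)$.
Then (\ref{first}) and (\ref{second}) give $\E(N'')\le L/D+O(1)$.
\end{proof}

\begin{remark}
Some restriction on $\alpha$ is needed in Theorem \ref{main}(a).
A deterministic test cannot stop on $1,1,1,\ldots$, so an iid sample from $Q_1$ shows that $\ndi\ge W$.
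The bound for $\ndi$ therefore fails if $\alpha>e^{-1/2}$.
For the same sample the factors of $M_n$ are $1$ or $1-c+\theta$, and the latter tends to $2$.
So for $1/8<\alpha<1/4$ and small $\eps$ we have $\E(N_\alpha)=3W$,
and the bound for $N_\alpha$ fails if $e^{-3/2}<\alpha<1/4$.
We have not determined the largest admissible levels.
\end{remark}

\section{Application in audit sampling}\label{audit}

Let $T\le1$ be the taint of a sampled item and $X=1-T$.
If understatements can occur, $X$ is positive but has no known upper bound.
As in Table 1 of \cite{H}, take a tolerable misstatement of $0.05$,
an expected misstatement of $0.02$ and $\alpha=0.05$.
Thus $\mu=0.95$ and $\theta=0.98$.
Take $\sigma^2=0.0196$, the variance of all-or-nothing taints.
Then $c=0.6$ and $D\approx0.012143$.
Table \ref{T} compares the earlier bounds with the new explicit ones.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
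method&alternatives&lower&upper\\\hline
Wald and Lorden, as in \cite{H}&iid two-point distribution&246.7&367.1\\
Theorem \ref{explicit} and (\ref{sharper})&worst case, dependent model&268.4&272.3
\end{tabular}
\caption{Bounds for the expected sample number, rounded outwards.
The lower bounds hold for all deterministic tests of level $0.05$ in the model concerned,
and the upper bounds hold for $N_\alpha$.}\label{T}
\end{table}

In this example the simple test $N_\alpha$ is within four observations
of the best deterministic test for the dependent model.

We have not optimized the constant $K$ of Theorem \ref{main},
and the value that the proof of part (a) gives is large.
The tests $N'$ and $N''$ serve to identify the minimax value;
to first order as $\theta\downarrow\mu$ it is already attained by $N_\alpha$.
In that limit, at level $0.05$, Corollary \ref{local} shows that giving up the iid assumption
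raises the minimax sample number by $16.7\%$ for deterministic tests
and by $3.2\%$ for randomized tests.

\end{document}
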